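\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newcommand{\bx}{{\bf x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\davg}{d_{\rm avg}}
\newcommand{\OPT}{{\rm OPT}}

\begin{document}

\title{Penalties for Interdependent Security with Nonconvex Externalities: Tight Efficiency Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In La's population game model of interdependent security, a marginal-cost penalty makes the social optimum the unique equilibrium, provided that the dependence graph is neutral and the marginal social risk is increasing. We study what penalties can achieve without these two conditions. Our regulator does not know the agents' convex security technologies, but observes their realized investments and infection probabilities.

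For neutral graphs and any known, increasing, differentiable exposure function, we construct a penalty with a unique equilibrium whose social cost is within an explicit factor $\alpha<2$ of the minimum. It reduces to La's penalty under La's condition, and $\alpha<1.091$ for concave exposure. On regular graphs, no per-infection penalty that treats like agents alike has a better guarantee, if the range of feasible investments is part of the unknown technology. If investments are not observed, no constant factor holds for all exposure functions. For arbitrary network mixing and nondecreasing Lipschitz exposure, we give a second scheme whose equilibria exist and are all within a factor of 2. When technologies may differ across populations, this factor is optimal even for linear exposure.
\end{abstract}

\section{Introduction}

An agent that invests in its own security also protects those it could infect. This coupling is known as {\em interdependent security} (IDS)~\cite{KH}. Selfish agents ignore the benefit to others and tend to invest too little. A standard remedy is a penalty that makes each agent bear the externality it causes.

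La~\cite{La} derived such a penalty for a population game on a large graph without degree correlations, called a {\em neutral} graph. Let $\rho$ be the probability that a random neighbor is infected when attacked, and let $g(\rho)$ be the number of attacks received from one neighbor. The penalty replaces $g(\rho)$ in each agent's cost by the marginal social risk
\[
\vartheta(\rho)=g(\rho)+\rho\,\dot g(\rho).
\]
The main result of \cite{La} is that every local minimizer of social cost is a Nash equilibrium (NE) of the penalized game, and that the NE is unique and socially optimal if $\vartheta$ is strictly increasing. The penalty does not require knowledge of how investments reduce the infection probability. Two natural situations fall outside this guarantee.

\smallskip
\noindent{\bf\em E1.} {\em Saturation and thresholds:} An infection may hardly spread while $\rho$ is small, grow quickly past a threshold, and then level off. In this case $\vartheta$ is not monotone, and the penalized game can have equilibria far from the optimum.

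\smallskip
\noindent{\bf\em E2.} {\em Structured networks:} Clients may be attacked mostly through servers, and servers through clients. No single number $\rho$ then describes the risk.

\smallskip
We show that both situations can be handled if the regulator also uses the amounts that agents have {\em actually spent} on security. Throughout, the regulator does not know the agents' technologies, and penalties are fines per infection that are uniform within a population. Our contributions are as follows.

\begin{enumerate}
\item For neutral graphs and every $g$ allowed in \cite{La}, we construct a penalty that has a {\em unique} NE. Its social cost is at most $\alpha$ times the minimum, where $\alpha<2$ is an explicit measure of nonconvexity. When $\vartheta$ is nondecreasing, the penalty is that of \cite{La} and $\alpha=1$ (Section~\ref{sec:env}).

\item For {\em each} $g$, no scheme has a guarantee below $\alpha$ on regular graphs, when the action space is part of the unknown technology. In this setting, exact internalization is possible if and only if $\vartheta$ is nondecreasing (Section~\ref{sec:opt}).

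\item Even when the action space is known, no constant below 2 works for all $g$. No constant at all works for schemes that ignore investments, such as that of \cite{La} (Section~\ref{sec:info}).

\item For an {\em arbitrary} mixing matrix and nondecreasing Lipschitz exposure functions, we give a scheme whose equilibria exist and are within a factor of 2 of the optimum. If populations may have different technologies, no scheme does better in the worst case, even for linear $g$ (Section~\ref{sec:mix}).
\end{enumerate}

Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:model} gives the model and Section~\ref{sec:prelim} some preliminaries. Sections~\ref{sec:main} and~\ref{sec:mix} present the results, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Related literature}\label{sec:rel}

Sandholm~\cite{S05} showed that marginal-cost pricing makes efficient behavior globally stable in population games whose aggregate payoff is concave. Lahkar and Mukherjee~\cite{LM} obtained a result of this kind for aggregative games. The monotonicity of $\vartheta$ plays the same role in \cite{La}, and its sufficiency for exact internalization is not new here.

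Without concavity, efficiency has been recovered by changing the solution concept or by allowing communication. Sandholm~\cite{S07} studied the long-run behavior of logit dynamics. Bandhu and Lahkar~\cite{BL} used reported types, and Naghizadeh and Liu~\cite{NL} used an exchange of messages in IDS games. Like \cite{La}, we consider all NEs of a static game in which agents report nothing. Our lower bounds do not apply to those other approaches.

The work closest to ours is that of Babaioff, Mundel and Nisan~\cite{BMN}. They considered a single externality, unknown private costs and a tax that depends only on the current load. They proved that no such tax has a bounded price of anarchy for all externality functions. More precisely, over functions whose derivative varies by a factor of at most $R$, the best guarantee is $\sqrt R$. We show that, in the IDS model, one more observed total reduces an unbounded ratio to less than 2, and we find the optimal ratio for each function separately. Theorem~\ref{thm:info}(b) is the counterpart of their impossibility result. The case split on a high or low tax in the proof of Theorem~\ref{thm:lower} also follows their argument.

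La~\cite{La2} examined how degree correlations change the risk at the NE of the game without penalties. Our question in Section~\ref{sec:mix} is instead what penalties can guarantee in such networks.

Two of our tools have well-known antecedents. Replacing a function by its convex envelope is the ironing technique of Myerson~\cite{My}. What we add is an ironing interval that is determined by observed spending. Equating opposing costs to obtain a factor of 2 underlies dual balancing in inventory control~\cite{LPRS} and primal-dual algorithms for covering~\cite{BE,KY}. The covering guarantee of \cite{KY} grows with the number of variables in a constraint, whereas Theorem~\ref{thm:mix} is independent of the degrees.

\section{Model and problem formulation}\label{sec:model}

\subsection{Population game}

We use the model of \cite{La}, except that populations may have different technologies. Let $\cD$ be the finite set of positive degrees that occur, and let $D=\max\cD$. Population $d$ is a continuum of agents of degree $d$ with mass $s_d>0$, where $\sum_d s_d=1$. Put $\davg=\sum_d d s_d$ and $w_d=ds_d/\davg$. The graph is {\em regular} if $\cD=\{D\}$.

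\smallskip
\noindent{\bf i. Technologies --} An agent of population $d$ chooses an investment $a\in\cA_d$. An attack then infects it with probability $p_d(a)$. We call the pair $(\cA_d,p_d)$ a {\em technology}.

\begin{assm}\label{as:p}
The action space $\cA_d\subset[0,\infty)$ is a nondegenerate compact interval. The function $p_d:\cA_d\to[0,1]$ is continuous, strictly convex and strictly decreasing, and is continuously differentiable in the interior.
\end{assm}

\smallskip
\noindent{\bf ii. Social states --} A social state $\bx$ specifies a distribution of actions for each population. Let $\bar a_d$ and $\bar p_d$ be the means of $a$ and $p_d(a)$ in population $d$. The vulnerability of a random neighbor is $\rho=\sum_d w_d\bar p_d$.

\smallskip
\noindent{\bf iii. Costs --} An agent of degree $d$ expects $\tau+d\,g(\rho)$ attacks, where $\tau>0$ accounts for direct attacks. Each infection costs it $L>0$. The {\em exposure function} $g$ is denoted by $g^+$ in \cite{La}.

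\begin{assm}\label{as:g}
The function $g:[0,1]\to[0,\infty)$ is continuous and strictly increasing, is differentiable on $(0,1]$, and satisfies $g(0)=0$.
\end{assm}

The social cost is
\[
C(\bx)=\sum_{d\in\cD}s_d\big[\bar a_d+L\big(\tau+d\,g(\rho)\big)\bar p_d\big]>0 .
\]
We write $\OPT$ for its minimum over all social states, including mixed ones.

\subsection{Penalty schemes}

A fine per infection adds a term $\pi_d\,p_d(a)$ to the expected cost of an agent in population $d$. We call $\pi_d\in\mathbb R$ the {\em rate}. Fines are transfers and do not enter $C$. The agent minimizes
\begin{equation}\label{eq:private}
a+T_d\,p_d(a),\qquad T_d=L\big(\tau+d\,g(\rho)\big)+\pi_d ,
\end{equation}
taking $T_d$ as given. The minimizer is unique: the objective is strictly convex if $T_d>0$ and strictly increasing otherwise.

\begin{defn}\label{def:scheme}
The {\em observation} at a social state is the joint distribution of $(a,p_d(a))$ in each population. A {\em scheme} assigns a set of rate vectors to each observation. It may depend on the network, $\tau$, $L$ and $g$, but not on the technologies. A social state is an {\em NE} of the scheme if, for some rate vector assigned to its observation, almost every agent minimizes \eqref{eq:private}.
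\end{defn}

Since best responses are unique, every NE is pure. The {\em price of anarchy} (PoA) of a scheme over a class of technologies is the supremum of $C(\bx)/\OPT$ over the class and over all NEs $\bx$. We set it to $\infty$ if some member of the class has no NE. By default, the class consists of all technologies satisfying Assumption~\ref{as:p}.

The scheme of \cite{La} is $\pi_d=Ld\rho\,\dot g(\rho)$, read as $0$ at $\rho=0$. Theorem~2 and Corollary~3 of \cite{La} show that, for a common technology and strictly increasing $\vartheta$, it has a unique NE, which minimizes $C$ among pure states.

\section{Preliminaries}\label{sec:prelim}

We first express the social cost through two observable totals. Define
\[
H(q)=q\Big(\frac{\tau}{D}+g(q)\Big),\qquad
v=\frac1{L\davg}\sum_{d\in\cD}s_d\Big[\bar a_d+L\tau\Big(1-\frac dD\Big)\bar p_d\Big]\ge0 .
\]
Since $\sum_d s_d d\,\bar p_d=\davg\rho$, we have
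\begin{equation}\label{eq:split}
C(\bx)=L\davg\big(v+H(\rho)\big).
\end{equation}
On a regular graph, $v$ is simply the normalized total investment. The function $H$ is strictly increasing and $\dot H=\tau/D+\vartheta$. Thus $H$ is convex exactly when $\vartheta$ is nondecreasing on $(0,1]$.

For $z\in[0,1]$, let $H_z$ be the {\em convex envelope of $H$ on $[0,z]$}, that is, the largest convex function on this interval that does not exceed $H$. Derivatives at endpoints are one-sided.

\begin{lemma}\label{lem:env}
Under Assumption~\ref{as:g}, the following hold.
\begin{enumerate}
\item[(a)] $H_z(\rho)$ is continuous on $\{0\le\rho\le z\le1\}$ and nonincreasing in $z$. Also, $H_z(z)=H(z)$ and $H_z(\rho)\ge\tau\rho/D$.
\item[(b)] For $z>0$, $H_z$ has a finite derivative at every $\rho\in[0,z]$, and $\dot H_z(\rho)\ge\tau/D+g(\rho)$.
\item[(c)] For every $\rho\in[0,1]$ and $v\ge0$, there is exactly one $z=z(\rho,v)\in[\rho,1]$ such that
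\begin{equation}\label{eq:z}
H(z)\le v+H_z(\rho),\quad\mbox{with equality unless } z=1 .
\end{equation}
It is continuous in $(\rho,v)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:env}.
\end{IEEEproof}

At any social state we have $z(\rho,v)>0$. Indeed, $z=0$ would give $\rho=v=0$. But $v=0$ means that all agents invest $0$, and then $\rho>0$ because each $p_d$ is strictly decreasing.

We measure the nonconvexity of $H$ by
\begin{equation}\label{eq:alpha}
\alpha=1+\sup_{0<z\le1}\ \max_{0\le\rho\le z}\frac{H(\rho)-H_z(\rho)}{H(z)} .
\end{equation}
Equivalently,
\begin{equation}\label{eq:chord}
\alpha=1+\sup\frac{H(\rho)-\lambda H(q_-)-(1-\lambda)H(q_+)}{H(q_+)},
\end{equation}
where the supremum is over $0\le q_-<q_+\le1$ and $\lambda\in[0,1]$, with $\rho=\lambda q_-+(1-\lambda)q_+$. To see that \eqref{eq:alpha} is at least \eqref{eq:chord}, take $z=q_+$. For the converse, note that $H_z(\rho)$ is attained by a chord with $q_+\le z$, and that $H(q_+)\le H(z)$.

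\section{Main Results: Internalization without Convexity}\label{sec:main}

Assumptions~\ref{as:p} and~\ref{as:g} are in force throughout this section.

\subsection{The envelope penalty}\label{sec:env}

Having observed $(\rho,v)$, the regulator computes $z=z(\rho,v)$ and sets
\begin{equation}\label{eq:rule}
\pi_d=Ld\Big(\dot H_z(\rho)-\frac\tau D-g(\rho)\Big),\qquad d\in\cD .
\end{equation}
We call this the {\em envelope penalty}. As in \cite{La}, it is a common charge per neighbor.

The cutoff $z$ has a simple meaning. A vulnerability above $z$ would by itself cost more than $H(z)$, which by \eqref{eq:z} is the regulator's convexified estimate of the present social cost. Such vulnerabilities are discarded before the envelope is taken. The error of the envelope is then small relative to the optimal cost.

\begin{theorem}\label{thm:main}
For every degree distribution and all technologies, the envelope penalty has the following properties.
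\begin{enumerate}
\item[(a)] Its rates are nonnegative, and it has exactly one NE, $\bx^\star$.
\item[(b)] $C(\bx^\star)\le\alpha\cdot\OPT$.
\item[(c)] If $\vartheta$ is nondecreasing on $(0,1]$, then \eqref{eq:rule} is the penalty of \cite{La}, and $\bx^\star$ is the unique minimizer of $C$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Part (c) recovers Corollary~3 of \cite{La}. Parts (a) and (b) need no condition on $\vartheta$.

\subsection{Optimality of the envelope penalty}\label{sec:opt}

\begin{theorem}\label{thm:lower}
Fix any $g$, $\tau$, $L$ and $D$. On the regular graph of degree $D$, every scheme has PoA at least $\alpha$ over the class of all technologies.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Hence $\alpha$ is exactly the best guarantee that holds for all degree distributions with maximum degree $D$. The lower bound covers discontinuous and set-valued schemes, as well as subsidies. Its proof uses the fact that the action space is part of the unknown technology.

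\begin{coro}\label{cor:size}
\begin{enumerate}
\item[(a)] On a regular graph, some scheme has PoA $1$ over all technologies if and only if $\vartheta$ is nondecreasing on $(0,1]$.
\item[(b)] For every $g$, we have $\alpha\le2-\tau/(\tau+Dg(1))<2$.
\item[(c)] If $g$ is concave, then $\alpha\le(5\sqrt5-9)/2<1.091$.
\end{enumerate}
\end{coro}
\begin{IEEEproof}
See Appendix~\ref{app:size}.
\end{IEEEproof}

\smallskip
{\bf Example: $g(q)=\kappa(1-e^{-kq})$ with $\kappa>0$ and $k>2$ --} This is a rescaling of the function used in \cite{La} to show that $\vartheta$ need not increase. Here $\dot\vartheta(q)=\kappa k(2-kq)e^{-kq}$ changes sign in $(0,1)$. By Corollary~\ref{cor:size}, no scheme is exact for all technologies on a regular graph. The envelope penalty nevertheless has a unique NE within $9.1\%$ of the optimum, for every degree distribution.

\subsection{The role of information}\label{sec:info}

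The next result shows that knowing the action space does not lower the worst-case constant 2, and that investments must be observed.

\begin{theorem}\label{thm:info}
For every $\epsilon>0$ and $D$, there are $\tau$, $L$, a smooth $g$ and $I>0$ for which the following hold on the regular graph of degree $D$, over the class of technologies with action space $[0,I]$.
\begin{enumerate}
\item[(a)] Every scheme has PoA at least $2-\epsilon$.
\item[(b)] Every scheme that uses only the observed infection probabilities has PoA at least $1/\epsilon$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:info}.
\end{IEEEproof}

\section{Effects of network mixing}\label{sec:mix}

We now drop neutrality. There are populations $1,\dots,n$ with masses $s_k>0$ and technologies satisfying Assumption~\ref{as:p}. Let $W$ be any row-stochastic matrix, where $W_{kj}$ is the fraction of the neighbors of population $k$ that belong to population $j$. Put
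\[
\rho_k=\sum_jW_{kj}\bar p_j,\qquad
C(\bx)=\sum_ks_k\big[\bar a_k+r_k(\rho_k)\,\bar p_k\big].
\]
For instance, $r_k(q)=L_k(\tau_k+d_kg_k(q))$. An agent of population $k$ minimizes $a+T_kp_k(a)$ with $T_k=r_k(\rho_k)+\pi_k$. Schemes, NEs and the PoA are defined as before. The neutral model has $W_{kj}=w_j$. Taking one population per node represents a finite graph whose agents treat the rates as given.

\begin{assm}\label{as:r}
Each $r_k:[0,1]\to(0,\infty)$ is nondecreasing and Lipschitz with constant at most $\Lambda<\infty$.
\end{assm}

The regulator puts a price $y_k\ge0$ on each $\rho_k$ and passes it on to the neighbors of population $k$:
\begin{equation}\label{eq:pass}
\pi_j=\frac1{s_j}\sum_ky_kW_{kj}.
\end{equation}
It then divides the investment of each population $j$ among the components of $T_j$, in proportion to their sizes. This leads to the quantities
\[
m_k=\bar p_k+\frac{\bar a_k}{T_k},\qquad
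U_k=s_k\,r_k(\rho_k)\,m_k,\qquad
B_k=y_k\sum_jW_{kj}\frac{\bar a_j}{T_j}.
\]
Here $U_k$ is the loss of population $k$ plus what it spends for its own sake, and $B_k$ is what its neighbors spend on its behalf. The {\em balancing scheme} admits the rates \eqref{eq:pass} whenever, for every $k$,
\begin{equation}\label{eq:bal}
B_k\le U_k\quad\mbox{and}\quad y_k\le\Lambda s_km_k,\quad\mbox{with at least one equality.}
\end{equation}
The scheme uses the current values $r_k(\rho_k)$ and the bound $\Lambda$, which may be arbitrarily crude. It needs no other knowledge of the exposure functions.

\begin{theorem}\label{thm:mix}
Under Assumptions~\ref{as:p} and~\ref{as:r}, and for every $W$, the balancing scheme has an NE, and each of its NEs satisfies $C(\bx)\le2\cdot\OPT$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:mix}.
\end{IEEEproof}

This scheme may be set-valued, and we do not claim that its NE is unique. Its factor is optimal by Theorem~\ref{thm:info}(a). In fact, it remains optimal for linear exposure, which is internalized exactly on neutral graphs.

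\begin{theorem}\label{thm:lin}
Let $n=2$, $s_1=s_2=1/2$ and $W_{12}=W_{21}=1$. For every $\epsilon>0$, there are $\tau,\kappa>0$ such that the following holds with $r_1(q)=r_2(q)=\tau+\kappa q$. Every scheme has PoA at least $2-\epsilon$ over pairs of possibly different technologies with action space $[0,2]$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lin}.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}

When technologies are unknown, exact internalization by per-infection penalties can fail if either the monotonicity of $\vartheta$ or the neutrality of the graph is dropped. Observed spending limits the damage. On neutral graphs it yields a unique equilibrium with the guarantee $\alpha<2$, which is optimal on regular graphs. Under arbitrary mixing with Lipschitz exposure, it yields the optimal worst-case factor 2. We have not determined the best ratio for a given $g$ when the action space is known, or for a given irregular network.

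\appendices

\section{Proof of Lemma~\ref{lem:env}}\label{app:env}

We use standard facts about the convex envelope of a continuous function on a compact interval. It is continuous, agrees with the function at the endpoints, and is affine on every interval on which it lies strictly below the function.

(a) Monotonicity in $z$ follows by restricting a convex minorant to a smaller interval. The lower bound holds because $q\mapsto\tau q/D$ is a convex minorant of $H$. For continuity, note that $u\mapsto H_z(zu)$ is the envelope of $u\mapsto H(zu)$ on $[0,1]$. The latter function varies continuously with $z$ in the supremum norm, and taking envelopes does not increase distances in that norm.

(b) Let $0<\rho<z$. If $H_z(\rho)<H(\rho)$, then $H_z$ is affine near $\rho$. Otherwise every supporting line of $H_z$ at $\rho$ touches $H$ from below, and so has slope $\dot H(\rho)$. In both cases $H_z$ is differentiable at $\rho$.

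At $0$, the right derivative exists by convexity and lies in $[\tau/D,H(z)/z]$. At $z$, the number
\[
S=\sup_{q<z}\frac{H(z)-H(q)}{z-q}
\]
is finite because $H$ is bounded and differentiable at $z$. The line of slope $S$ through $(z,H(z))$ lies below $H$ on $[0,z]$, hence below $H_z$. Therefore $\dot H_z(z)\le S$.

For $\rho>0$, let $q$ be the smallest point of $[\rho,z]$ with $H_z(q)=H(q)$. Then $H_z$ is affine on $[\rho,q]$. Convexity and $H_z(0)=0$ give
\[
\dot H_z(\rho)=\dot H_z(q)\ge H(q)/q\ge\tau/D+g(\rho).
\]

(c) By (a), the map $z\mapsto H(z)-H_z(\rho)$ is continuous and strictly increasing on $[\rho,1]$, and vanishes at $z=\rho$. This gives existence and uniqueness. If $(\rho_i,v_i)\to(\rho,v)$, then by (a) every limit point of $z(\rho_i,v_i)$ lies in $[\rho,1]$ and satisfies \eqref{eq:z}. It therefore equals $z(\rho,v)$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

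The rates are nonnegative by Lemma~\ref{lem:env}(b). For a state $\bx$ with totals $(\rho,v)$, write
\[
z=z(\rho,v),\qquad \sigma=\dot H_z(\rho),\qquad Z(\bx)=v+H_z(\rho).
\]
Primes denote the same quantities at another state $\bx'$. By \eqref{eq:z},
\begin{equation}\label{eq:Zz}
Z(\bx)\ge H(z),\quad\mbox{with equality if } z<1 .
\end{equation}
By \eqref{eq:alpha}, $0\le H(\rho)-H_z(\rho)\le(\alpha-1)H(z)$. Together with \eqref{eq:split} and \eqref{eq:Zz}, this gives
\begin{equation}\label{eq:sand}
Z(\bx)\le\frac{C(\bx)}{L\davg}\le\alpha Z(\bx)\quad\mbox{for every }\bx .
\end{equation}

The rates set at $\bx$ give $T_d=L\tau(1-d/D)+Ld\sigma$. Hence, for every $\bx'$,
\begin{equation}\label{eq:agg}
\sum_ds_d\big(\bar a'_d+T_d\,\bar p'_d\big)=L\davg\,(v'+\sigma\rho').
\end{equation}
Since best responses are unique, the pure state ${\bf b}$ of best responses to these $T_d$ is the unique minimizer of $v'+\sigma\rho'$. The state $\bx$ is an NE if and only if $\bx={\bf b}$.

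\smallskip
{\em Step 1: An NE is the unique minimizer of $Z$.} Let $\bx$ be an NE and let $\bx'\ne\bx$. If $z'>z$, then $z<1$, and \eqref{eq:Zz} yields
\[
Z(\bx')\ge H(z')>H(z)=Z(\bx).
\]
If $z'\le z$, then $\rho'\le z$. Using Lemma~\ref{lem:env}(a), then the convexity of $H_z$, and then \eqref{eq:agg}, we obtain
\[
Z(\bx')\ge v'+H_z(\rho')\ge v'+H_z(\rho)+\sigma(\rho'-\rho)>v+H_z(\rho)=Z(\bx).
\]

\smallskip
{\em Step 2: $Z$ has a minimizer, and it is an NE.} The set of attainable pairs $(\rho,v)$ is a finite sum of convex hulls of compact curves in the plane, so it is compact. By Lemma~\ref{lem:env}, $Z$ is a continuous function of $(\rho,v)$. Let $\bx$ be a minimizer, and suppose that $\bx\ne{\bf b}$.

Put $\bx'=(1-t)\bx+t{\bf b}$ for small $t>0$. We claim that $\rho'\le z$. This is clear if $\rho<z$. If $\rho=z$, then \eqref{eq:z} shows that $\rho=1$ or $v=0$, and in the latter case all agents invest $0$. In either case no state has a vulnerability above $\rho$, which proves the claim.

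Let $(\rho_b,v_b)$ be the totals of ${\bf b}$. By Lemma~\ref{lem:env}(b),
\[
v'+H_z(\rho')=Z(\bx)+t\big[v_b-v+\sigma(\rho_b-\rho)\big]+o(t).
\]
The bracket is negative by \eqref{eq:agg}, so $v'+H_z(\rho')<Z(\bx)$ for small $t$. If $z'\ge z$, then $Z(\bx')\le v'+H_z(\rho')<Z(\bx)$. If $z'<z$, then $z'<1$ and $Z(\bx')=H(z')<H(z)\le Z(\bx)$. Both cases contradict minimality.

\smallskip
The two steps prove (a). For every $\bx$, Step~1 and \eqref{eq:sand} give
\[
C(\bx^\star)\le\alpha L\davg Z(\bx^\star)\le\alpha L\davg Z(\bx)\le\alpha\,C(\bx),
\]
which is (b). Finally, if $\vartheta$ is nondecreasing, then $H_z=H$ on $[0,z]$. Thus \eqref{eq:rule} becomes $\pi_d=Ld\rho\,\dot g(\rho)$, and $C=L\davg Z$. Step~1 now gives (c).

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By changing the unit of money we may assume that $LD=1$. The pure state $a$ then has social cost $a+H(p(a))$. We may also assume that $\alpha>1$ and that the scheme has an NE for every technology.

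Fix $0<q_-<\rho<q_+<1$, and put
\[
\sigma_0=\frac{H(q_+)-H(q_-)}{q_+-q_-}>0,\qquad v=\sigma_0(q_+-\rho).
\]
The chord of $H$ between $q_-$ and $q_+$ takes the value $H(q_+)-v$ at $\rho$. By \eqref{eq:chord} and continuity, $\alpha$ is the supremum of
\[
R=\frac{v+H(\rho)}{H(q_+)}
\]
over such triples. It suffices to show that the PoA is at least $R$.

For small $\eta>0$, take any technology with action space $[v,v+\eta]$ and values in $[\rho,\rho+\eta]$. Let $a_0$ be an NE, $p_0$ its infection probability, and $T$ the coefficient in \eqref{eq:private} that supports it. Its social cost is at least $v+H(\rho)$. Define a second technology by
\[
\hat p(a)=p_0-\frac{a-a_0}{\sigma_0}+\eta(a-a_0)^2,\qquad
\hat\cA=\begin{cases}[0,a_0]&\mbox{if }T\ge\sigma_0,\\ [a_0,\,a_0+\sigma_0(\rho-q_-)]&\mbox{if }T<\sigma_0.\end{cases}
\]
For small $\eta$, it satisfies Assumption~\ref{as:p}, since $0<q_-<q_+<1$.

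The derivative of $a+T\hat p(a)$ at $a_0$ is $1-T/\sigma_0$. It is nonpositive when $a_0$ is the right endpoint of $\hat\cA$ and positive when $a_0$ is the left endpoint. The objective is convex if $T>0$ and increasing otherwise, so $a_0$ is the best response. The observation $(a_0,p_0)$ has not changed. Hence $a_0$ is also an NE under the second technology, with the same social cost.

As $\eta\to0$, the social cost at the other endpoint of $\hat\cA$ tends to
\[
H(\rho+v/\sigma_0)=H(q_+)\qquad\mbox{or}\qquad v+\sigma_0(\rho-q_-)+H(q_-)=H(q_+),
\]
in the first and second case respectively. The PoA is therefore at least $R$.

\section{Proof of Corollary~\ref{cor:size}}\label{app:size}

(a) By \eqref{eq:chord}, $\alpha=1$ if and only if $H$ is convex. Apply Theorems~\ref{thm:main} and~\ref{thm:lower}.

(b) Lemma~\ref{lem:env}(a) gives $H(\rho)-H_z(\rho)\le\rho g(\rho)\le zg(z)$. Dividing by $H(z)$ yields $\alpha-1\le g(1)/(\tau/D+g(1))$.

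(c) In \eqref{eq:chord}, write $q_-=\xi q_+$ and $\rho=\zeta q_+$. We may assume $0\le\xi<\zeta<1$, and then $\lambda=(1-\zeta)/(1-\xi)$. The linear part of $H$ cancels in the numerator. Concavity and $g(0)=0$ give $g(q_-)\ge(\xi/\zeta)g(\rho)$. So the numerator is at most
\[
q_+\Big[\Big(\zeta-\frac{\lambda\xi^2}{\zeta}\Big)g(\rho)-(1-\lambda)g(q_+)\Big]
\le q_+g(q_+)\,\lambda\xi\Big(1-\frac\xi\zeta\Big),
\]
where we used $g(\rho)\le g(q_+)$ and $\zeta=\lambda\xi+1-\lambda$. The denominator is at least $q_+g(q_+)$. With $u=\sqrt{1-\zeta}$, the quotient is thus at most
\[
\frac{1-\zeta}{\zeta}\cdot\frac{\xi(\zeta-\xi)}{1-\xi}
=\frac{u^2}{1-u^2}\Big(1+u^2-(1-\xi)-\frac{u^2}{1-\xi}\Big)
\le\frac{u^2(1-u)}{1+u},
\]
since $(1-\xi)+u^2/(1-\xi)\ge2u$. The derivative of the last expression has the sign of $1-u-u^2$. Its maximum is attained at $u=(\sqrt5-1)/2$ and equals $u^5=(5\sqrt5-11)/2$.

\section{Proof of Theorem~\ref{thm:info}}\label{app:info}

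The following lemma lets us replace a technology by one close to its tangent line without disturbing an NE.

\begin{lemma}\label{lem:tan}
Let $p$ be a positive technology on $[0,I]$ that is continuously differentiable on this closed interval, with $\dot p<0$. Let $\ell$ be its tangent line at $a_0\in[0,I]$. For every $\eta\in(0,1)$, there is a technology $\hat p$ on $[0,I]$ such that $\hat p(a_0)=p(a_0)$ and $\hat p\le\max(\ell,0)+2\eta$. Moreover, if $a_0$ is the best response to $T$ under $p$, then it is also the best response under $\hat p$.
\end{lemma}
\begin{IEEEproof}
Let $\delta=\min(\eta,p(a_0))$. Define $\psi(u)=u$ for $u\ge\delta$ and $\psi(u)=\delta e^{u/\delta-1}$ for $u\le\delta$. This function is convex, increasing and continuously differentiable, with $0<\psi(u)\le\max(u,\delta)$. Put $\hat p=(1-\eta)\,\psi\circ\ell+\eta p$. Since $\ell\le p\le1$, this is a technology and it obeys the stated bound. It has the same value and derivative as $p$ at $a_0$. For $T>0$, the first-order condition at $a_0$ is therefore unchanged. For $T\le0$, the best response is $0$ under both technologies.
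\end{IEEEproof}

Let $K$ be large; $o(1)$ refers to $K\to\infty$. Take $L=1/D$, $\tau=1/(2K)$, $I=K$ and
\[
p(a)=\frac12+\frac{e^{-Ka}}K .
\]
Choose a smooth $g$ satisfying Assumption~\ref{as:g} such that $\tau/D+g$ takes the values $1/K$, $2$ and $2+1/K$ at the points $1/2$, $p(K)$ and $1$, respectively. Then
\[
H(1/2)=\frac1{2K},\qquad 1\le H(p(a))\le1+o(1)\quad\mbox{for all }a\in[0,K].
\]
In particular, $\OPT\le1+o(1)$ under $p$. If there is no NE under $p$, the PoA is infinite. Otherwise let $a_0$ be an NE, supported by $T$. Its cost is at least $a_0+1$. The tangent to $p$ at $a_0$ takes the value $1/2$ at $a_0+1/K$.

(a) If $a_0\ge1$, the ratio under $p$ is at least $2-o(1)$. If $a_0<1$, apply Lemma~\ref{lem:tan} with $\eta$ small. The state $a_0$ remains an NE. By continuity of $H$, the action $a_0+1/K$ now has social cost at most $a_0+2/K$. The ratio is at least
\[
\frac{a_0+1}{a_0+2/K}\ge\frac2{1+2/K}.
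\]

(b) If $a_0=K$, the ratio under $p$ is at least $K/2$. Otherwise $1+T\dot p(a_0)\ge0$. Consider the technology $\tilde p(a)=1/2+e^{-K(a+a_0)}/K$ on $[0,K]$. Under $\tilde p$, the action $0$ is the best response to $T$ and has infection probability $p(a_0)$. Since the scheme ignores investments, $0$ is an NE, and its cost is at least $1$. Applying Lemma~\ref{lem:tan} to $\tilde p$ at $0$ preserves this NE and makes $\OPT\le2/K$. The ratio is again at least $K/2$.

\section{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

{\em Existence.} For a pure state ${\bf a}$ and prices ${\bf y}\ge0$, we have $T_k\ge r_k(0)>0$. So $m_k$, $U_k$ and $B_k$ are continuous in $({\bf a},{\bf y})$, and
\[
\Lambda s_km_k\le Y_k:=\Lambda s_k\big(1+\max\cA_k/r_k(0)\big).
\]
Define a map of $\prod_k\cA_k\times\prod_k[0,Y_k]$ into itself by sending $a_k$ to the best response to $T_k$, and $y_k$ to
\[
\min\big\{\Lambda s_km_k,\ \max(0,\,y_k+U_k-B_k)\big\}.
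\]
Best responses are unique, hence continuous in $T_k$, so Brouwer's theorem gives a fixed point. At that point $y_k\le\Lambda s_km_k$. If $B_k>U_k$, then $y_k>0$ and its image is smaller than $y_k$, which is impossible. If $B_k<U_k$, then $y_k$ can be fixed only if $y_k=\Lambda s_km_k$. Thus \eqref{eq:bal} holds and ${\bf a}$ is an NE.

\smallskip
{\em Efficiency.} Let $\bx$ be an NE with prices ${\bf y}$. By \eqref{eq:pass},
\begin{equation}\label{eq:sT}
s_jT_j=s_jr_j(\rho_j)+\sum_ky_kW_{kj}.
\end{equation}
Multiply by $\bar a_j/T_j$, sum over $j$ and add the losses. This gives
\begin{equation}\label{eq:up}
C(\bx)=\sum_k(U_k+B_k)\le2\sum_kU_k .
\end{equation}

Let $\bx'$ be any social state, and write $u_+=\max(u,0)$. The best-response property gives $\bar a'_j+T_j\bar p'_j\ge T_jm_j$. Since also $\bar a'_j\ge0$, we have $\bar a'_j\ge T_j(m_j-\bar p'_j)_+$. By \eqref{eq:sT}, it follows that $C(\bx')\ge\sum_k(E_k+F_k)$, where
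\begin{align*}
E_k&=s_k\big[r_k(\rho_k)(m_k-\bar p'_k)_++r_k(\rho'_k)\,\bar p'_k\big]
\ \ge\ s_km_k\min\{r_k(\rho_k),r_k(\rho'_k)\},\\
F_k&=y_k\sum_jW_{kj}(m_j-\bar p'_j)_+
\ \ge\ \big(B_k+y_k(\rho_k-\rho'_k)\big)_+ .
\end{align*}
We check that $E_k+F_k\ge U_k$ for every $k$.
\begin{itemize}
\item If $\rho'_k\ge\rho_k$, then $E_k\ge U_k$ because $r_k$ is nondecreasing.
\item If $\rho'_k<\rho_k$ and $B_k=U_k$, then $F_k\ge U_k$.
\item If $\rho'_k<\rho_k$ and $y_k=\Lambda s_km_k$, then the Lipschitz bound gives
\[
E_k+F_k\ge s_km_k\big[r_k(\rho'_k)+\Lambda(\rho_k-\rho'_k)\big]\ge U_k .
\]
\end{itemize}
By \eqref{eq:bal}, these cases are exhaustive. Hence $\OPT\ge\sum_kU_k$, and \eqref{eq:up} completes the proof.

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

Let $K$ be large, and put $M=e^{2K}/K^2$, $\tau=1/K$ and $\kappa=M/2$. Twice the social cost of a pure state is
\[
J(a_1,a_2)=a_1+a_2+\frac{p_1(a_1)+p_2(a_2)}K+M\,p_1(a_1)\,p_2(a_2).
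\]
First give both populations the technology $p(a)=(e^{-Ka}+e^{-K})/2$ on $[0,2]$. Then $J(1,1)=2+o(1)$. We may assume that an NE $(a_1,a_2)$ exists. If $J(a_1,a_2)\ge5$, the ratio exceeds 2 and we are done.

Otherwise $Mp(a_1)p(a_2)<5$. Since $p(a)\ge e^{-Ka}/2$ and $p(a)\ge e^{-K}/2$, this gives $e^{K(1-a_i)}<20K^2$ for $i=1,2$. Hence $a_i\ge1-o(1)$, and
\[
J(a_1,a_2)\ge2-o(1).
\]
The tangent to $p$ at $a_i$ is
\[
\ell_i(a)=p(a_i)\Big(1-\frac{a-a_i}{b_i}\Big),\qquad b_i=\frac{1+e^{K(a_i-1)}}K .
\]
Apply Lemma~\ref{lem:tan} to each population $i$ at $a_i$, with $\eta=1/(KM)$. The state $(a_1,a_2)$ remains an NE with the same cost. It suffices to find a state with $J\le1+o(1)$ under the new technologies.

Suppose that $e^{K(a_i-1)}\le\sqrt K$ for some $i$, say $i=1$. Then $a_1+b_1\le1+o(1)$ and $\ell_1(a_1+b_1)=0$. Therefore
\[
J(a_1+b_1,0)\le a_1+b_1+\frac2K+2\eta M\le1+o(1).
\]

Otherwise, both $i$ satisfy $a_i>1$ and $b_i\ge K^{-1/2}$. Then $p(a_i)\le e^{-K}$ and $\ell_i(0)\le e^{-K}(1+2\sqrt K)$. Therefore
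\[
J(0,0)\le\frac2K+M\big(e^{-K}(1+2\sqrt K)+2\eta\big)^2=o(1).
\]
In both cases the PoA is at least $2-o(1)$, and the error terms do not depend on the scheme.

\end{document}
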